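# Asymptotics for the Constrained Polya Posterior with Proportionally Many Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limiting behavior of the constrained Polya posterior when the number $k$ of auxiliary variables with known means is proportional to the sample size $n$. The sample is independent and identically distributed, the auxiliary vector is normal or a scale mixture of normals with scale bounded away from zero and infinity, and $k/n\to\kappa\in(0,1/2)$. For a bounded study variable, the posterior of the mean concentrates at the mean of an explicitly reweighted population. It is consistent in the normal case, and inconsistent for some study variable whenever the scale takes infinitely many values. When the study variable is linear in the auxiliary variables, with independent errors of finite variance, the posterior is asymptotically normal but too narrow, by a factor determined by two scalar equations. In this model credible intervals undercover for every $\kappa$, their limiting coverage tends to zero as $\kappa\uparrow1/2$, and a factor computed from the posterior restores the nominal level.

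**Keywords:** Polya posterior, Bayesian bootstrap, sample survey, many constraints, coverage, random polytope

## 1 Introduction

A survey sampler often knows the population means of many auxiliary variables. The constrained Polya posterior (CPP) of Lazar, Meeden, and Nelson (2008) uses this knowledge by giving the sampled units random weights, distributed uniformly over all weight vectors that reproduce the known means. Geyer and Meeden (2013) proved that it is root-$n$-consistent and, under equality constraints, asymptotically normal. They grouped the units into a fixed finite set of categories, which also bounds the number of independent equality constraints. This leaves open how the procedure behaves without grouping, when the number of constraints is an appreciable fraction of the sample size.

We answer this for normal auxiliary vectors and their scale mixtures, with scale bounded away from zero and infinity, over the whole range $0<\kappa<1/2$. Above $1/2$ the CPP fails to exist with probability tending to one. Theorem 4.8 identifies what the CPP estimates for an arbitrary bounded study variable, and shows that true constraints can make it inconsistent. Theorem 4.9 treats the favorable case of a linear model with independent errors. There the posterior is normal in the limit, but a $1-\alpha$ credible interval has limiting coverage

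$$2\Phi(z_{\alpha/2}/\gamma)-1,$$

where $\Phi(z_{\alpha/2})=1-\alpha/2$ and $\gamma>1$ is defined in Section 3. Corollary 4.10 gives a correction, and Corollary 4.11 allows a fixed number of further equality and inequality constraints.

Gamboa and Venker (2025) prove central limit theorems for polytopes of this kind in a regime where the coordinates are asymptotically exponential. In our regime they are truncated normal with random locations, a form used as a numerical approximation by Braunstein, Muntoni, and Pagnani (2017). Failures of classical inference in proportional dimension are known for the regression bootstrap (El Karoui and Purdom 2018) and for logistic regression (Sur and Candès 2019). El Karoui (2018) showed that scale mixing changes such limits in robust regression.

Our limiting equations are of the kind introduced by Gardner (1988). We use the cavity method together with log-concavity, as developed by Shcherbina and Tirozzi (2003), Talagrand (2011, Chapter 3), and Barbier, Panchenko, and Sáenz (2022). Those works obtain concentration from a quadratic term in the log density or from an added perturbation, and the CPP has neither. We obtain the needed curvature by averaging over the directions in which the posterior varies least. A rotation of the constraints then closes the equations in a single cavity step.

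## 2 The Constrained Polya Posterior

For a small sampling fraction, the Polya posterior (Ghosh and Meeden 1997) is approximated by the Bayesian bootstrap of Rubin (1981). Like Geyer and Meeden (2013), we work with this approximation. Unit $i$ has study variable $y_i$ and auxiliary vector $w_i\in\mathbb R^k$, whose population mean $\mu_w$ is known. The CPP is the uniform distribution on

$$\mathcal P=\Big\{p\in[0,\infty)^n:\ \sum_i p_i=1,\ \sum_i p_iw_i=\mu_w\Big\}.\tag{1}$$

Inference about the population mean of $y$ is based on $\theta=\sum_i p_iy_i$.

Throughout we assume

$$w_i=\mu_w+\tau_i\Gamma g_i,\tag{2}$$

$$k/n\to\kappa\in(0,1/2).\tag{3}$$

Here $\Gamma$ is any invertible matrix, $g_i$ is standard normal in $\mathbb R^k$, and $\tau_i$ is independent of $g_i$, with a fixed distribution on a compact subset of $(0,\infty)$. For each $n$ the triples $(y_i,g_i,\tau_i)$ are independent and identically distributed (IID). The normal case is that of constant $\tau_i$. By Wendel (1962), $\mathcal P$ is empty with probability $2^{1-n}\sum_{j<k}\binom{n-1}{j}$, which explains the upper limit in (3).

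It is easier to work on a cone. Put $d=n-k$ and $c_i=1/\tau_i$, and let $L$ be the null space of the matrix $G$ with columns $g_i$. When $L$ meets $(0,\infty)^n$, let $t$ have density proportional to

$$\exp\Big(-\sum_i c_it_i\Big),\qquad t\in L\cap[0,\infty)^n.\tag{4}$$

Define

$$S=\sum_i c_it_i,\qquad p_i=c_it_i/S.\tag{5}$$

Integration along rays shows that $S$ is Gamma$(d)$, that $p$ has the CPP, and that the two are independent given the data.

We write $\langle\cdot\rangle$, var, and cov for moments given the data, and $E$ for other expectations. The Euclidean norm is $|\cdot|$ and the Frobenius norm is $\|\cdot\|$. The constant $C$ may change from line to line.

The distributions of $t$ and $p$ are log-concave, a property preserved by linear maps, convolutions, and weak limits. We use four further facts.

**(L1)** If $T$ is real and log-concave, then $\Pr(T\ge ET)\ge1/e$ and $E(T-x\mid T\ge x)$ is nonincreasing in $x$. If also $T\ge0$, then $ET^r\le r!\,(ET)^r$ (Barlow and Proschan 1975; Lovász and Vempala 2007).

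**(L2)** A log-concave vector $\zeta$ with variance matrix $D$ satisfies $\operatorname{Var}f(\zeta)\le C\|D\|\,E|\nabla f(\zeta)|^2$, with $C$ universal (Lee and Vempala 2024, with Cheeger's inequality). In particular, $\operatorname{Var}|\zeta|^2\le C\|D\|\,E|\zeta|^2$.

**(L3)** If $\zeta$ has a smooth density $e^{-U}$ with $\nabla^2U$ positive definite, then $\operatorname{Var}f(\zeta)\le E\{\nabla f^T(\nabla^2U)^{-1}\nabla f\}$ (Brascamp and Lieb 1976).

**(L4)** If log-concave distributions on $\mathbb R^m$ converge weakly to a nondegenerate normal distribution with density $f$, then they eventually have log-concave densities $f_n$, and $\sup_ze^{|z|}|f_n(z)-f(z)|\to0$ (Cule and Samworth 2010, Proposition 2).

## 3 The Limiting Equations

Let $X_h$ be a Normal$(h,1)$ variable conditioned to be positive. Its mean and variance are

$$M(h)=h+\frac{\phi(h)}{\Phi(h)},\qquad M'(h)=1-M(h)\{M(h)-h\},\tag{6}$$

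where $\phi$ and $\Phi$ are the standard normal density and distribution function. Let $\tau$ have the distribution of $\tau_1$, put $c=1/\tau$, and let $Z$ be an independent standard normal variable. With $H=sZ-ac$, consider the equations

$$EM'(H)=\kappa,\qquad EM(H)^2=\kappa s^2.\tag{7}$$

Integration by parts in $Z$, followed by (6), shows that any solution satisfies

$$E\{ZM(H)\}=\kappa s,\qquad aE\{cM(H)\}=1-\kappa.\tag{8}$$

**Lemma 3.1.** *The equations (7) have exactly one solution with $a>0$ and $s\ge0$.*

Uniqueness is proved in the Appendix. Existence comes out of the proof of Theorem 4.7. In terms of this solution define

$$\ell(\tau)=\frac{ac\,E\{M(H)\mid\tau\}}{1-\kappa},\qquad Q=\frac{a^2E\{c^2M(H)^2\}}{(1-\kappa)^2},\qquad V=\frac{a^2E\{c^2M'(H)\}}{(1-\kappa)^2},$$

and $\gamma=\sqrt{Q/V}$. By (8), $E\ell(\tau)=1$.

**Lemma 3.2.**

*(a) For every $\kappa\in(0,1/2)$ we have $\gamma>1$.*

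*(b) As $\kappa\uparrow1/2$, $\gamma^2\sim2/(1-2\kappa)$.*

*(c) If $\tau$ is constant, then $\gamma=s$, and $\gamma^2=1+2\kappa+o(\kappa)$ as $\kappa\downarrow0$.*

*(d) If $\tau$ is not concentrated on a finite set, then $\ell(\tau)$ is not almost surely constant.*

*Proof.* (a) The mean residual life of $X_h$ at $x>0$ is $M(h-x)<M(h)$. Therefore

$$EX_h^2=2\int_0^\infty\Pr(X_h>x)M(h-x)\,dx<2M(h)^2.$$

Thus $M'<M^2$, which gives both $\gamma>1$ and $s>1$.

(b) Write $Z=Z_+-Z_-$. By (7) and (8),

$$E\{M(H)-sZ_+\}^2+2sE\{Z_-M(H)\}=s^2(1/2-\kappa).\tag{9}$$

Hence $M(H)/s\to Z_+$ in mean square, and then (8) shows that $as$ is bounded. If $s$ were bounded along a sequence, $H$ would be tight and $M(H)/s$ could not tend to zero on $\{Z<0\}$. So $s\to\infty$ and $a\to0$.

The function $M(h)-h_+$ is bounded and vanishes at $\pm\infty$. For $h<0$ we have $|h|M(h)<1$, with limit one at $-\infty$. By dominated convergence the left side of (9) tends to one. Finally, $E\{c^2M(H)^2\}\sim s^2Ec^2/2$ and $E\{c^2M'(H)\}\to Ec^2/2$, so $\gamma\sim s$.

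(c) We may take $c=1$, and (7) gives $\gamma=s$. The expansion of Mills' ratio gives $M'(h)\sim h^{-2}$ and $M(h)^2-M'(h)\sim2h^{-4}$ as $h\to-\infty$. Also $M'$ is bounded away from zero on $[0,\infty)$. It follows that $\Pr(H>0)\le C\kappa$, so $a/s\to\infty$, and that $M(h)^2\le C\{M'(h)+h_+^2\}$.

Since $E(H^2\mid H>0)=o(s^2)$, we obtain $\kappa s^2\le C\kappa+o(\kappa s^2)$. Thus $s$ is bounded and $a\to\infty$. The expansions now give $\kappa\sim a^{-2}$ and $\kappa(s^2-1)\sim2a^{-4}$.

(d) The function $b\mapsto b\,EM(sZ-b)$ is analytic on the real line, is zero at zero, and is positive for $b>0$. It therefore takes any given value only finitely often on a compact interval. □

## 4 Asymptotics for the Constrained Polya Posterior

### 4.1 Preliminary Bounds

**Lemma 4.1.** *There are $\varepsilon,C>0$ such that, for large $n$, the following hold outside an event of probability at most $e^{-\varepsilon n}$.*

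*(a) The subspace $L$ meets $(0,\infty)^n$.*

*(b) We have $\langle|t|^2\rangle\le Cn$.*

*(c) Of the $d$ eigenvalues of $\operatorname{cov}(t)$ on $L$, the smallest $\lceil d/2\rceil$ have sum at least $\varepsilon n$.*

*Proof.* The subspace $L$ is uniformly distributed, so we may represent it as the range of an $n\times d$ standard normal matrix $B$. All exceptional events below have exponentially small probability. The operator norm of $B$ is at most $3\sqrt n$.

The inequality of Gordon (1988) gives

$$E\min\{|B^T\lambda|:\lambda\ge0,\ |\lambda|=1\}\ge\sqrt{d-1}-\sqrt{n/2}.$$

Because $\kappa<1/2$, Gaussian concentration makes the minimum at least $\delta_0\sqrt n$ for some $\delta_0>0$. A probability vector has norm at least $n^{-1/2}$. Hence the point $z$ nearest the origin in the convex hull of the rows of $B$ has $|z|\ge\delta_0$. The vector $t^0=Bz/|z|^2\in L$ then has all coordinates at least one, and $|t^0|\le C\sqrt n$. This proves (a).

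For (b) we use the usual net argument for the theorem of Kashin (1977). For a unit vector $z$, bounding the normal density by one gives $\Pr(|Bz|_1\le2\delta n)\le(4e\delta)^n$, where $|\cdot|_1$ is the sum of absolute values. The unit sphere has a $\delta/3$-net with at most $(9/\delta)^d$ points. Because $\kappa>0$, the union bound is exponentially small when $\delta$ is small. Then $|Bz|_1\ge\delta n|z|$ for all $z$. Consequently $|t|\le CS/\sqrt n$ on the support of (4), and $\langle S^2\rangle=d(d+1)$ gives (b).

Every central $d$-dimensional section of $[-1,1]^n$ has volume at least $2^d$ (Vaaler 1979). Integrating (4) over $t^0+(L\cap[-1,1]^n)$ shows that its normalizing constant is at least $e^{-Cn}$. The entropy of $t$ is therefore at least $-Cn$. Normal distributions maximize entropy for a given variance, so the determinant of $\operatorname{cov}(t)$ on $L$ is at least $e^{-Cn}$.

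By (b) and the arithmetic-geometric mean inequality, the product of the largest $\lfloor d/2\rfloor$ eigenvalues is at most $e^{Cn}$. The same inequality, applied to the remaining eigenvalues, gives (c). □

### 4.2 Removing Units

Fix $J$, write $t'=(t_{J+1},\dots,t_n)$, and let $L'$ be the image of $L$ under $t\mapsto t'$. The *reduced system* is the distribution (4) formed from $L'$ and $c_{J+1},\dots,c_n$. We mark its moments with a prime. Split $G=(G_0,G_1)$ after column $J$, and put $R=(G_0^TG_0)^{1/2}$. Note that $R/\sqrt k$ converges in probability to the identity.

**Lemma 4.2.** *The subspace $L'$ is the null space of a $(k-J)\times(n-J)$ standard normal matrix. There is a $J\times(n-J)$ standard normal matrix $A$ such that, on $L$,*

$$(t_1,\dots,t_J)^T=R^{-1}At'.\tag{10}$$

*The matrix $A$, the reduced system, and the data of the first $J$ units are mutually independent. With $t_1,\dots,t_J$ defined by (10), every integrable function $F$ of $t$ satisfies*

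$$\langle F\rangle=\frac{\langle FW\rangle'}{\langle W\rangle'},\qquad W=\prod_{j\le J}e^{-c_jt_j}I(t_j\ge0)\le1.\tag{11}$$

*Proof.* The columns of $O_1=G_0R^{-1}$ are orthonormal. Complete them to an orthogonal matrix $(O_1,O_2)$ depending only on $G_0$. Given the first $J$ units and all the $c_i$, the matrices $A=-O_1^TG_1$ and $G'=O_2^TG_1$ are independent and standard normal.

The equation $Gt=0$ is equivalent to $G't'=0$ together with (10). Thus $t\mapsto t'$ is a linear bijection from $L$ to the null space of $G'$. Its Jacobian is constant, which gives (11). □

Let $\Omega_n$ be the event that the conclusions of Lemma 4.1 hold for the full system and for each of the $n$ systems obtained by removing one unit. It is invariant under permutations of the units, and its probability tends to one. Expectations of posterior quantities will be taken over $\Omega_n$.

**Lemma 4.3.** *For each positive integer $r$, $E\langle t_1^r\rangle=O(1)$.*

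*Proof.* Take $J=1$. Under the reduced system, $T=At'/|g_1|$ is log-concave. Call its mean $\mu$. Reweighting by the decreasing function $e^{-c_1T}$ lowers the mean, so (11) and (L1) give

$$\langle t_1\rangle\le\langle T\mid T\ge0\rangle'\le|\mu|+\langle T-\mu\mid T\ge\mu\rangle'\le C\{\langle T^2\rangle'\}^{1/2}.$$

Now $\langle T^2\rangle'$ is a nonnegative quadratic form in $A$, divided by an independent $\chi^2_k$ variable. When the reduced system satisfies Lemma 4.1(b), the form has trace at most $Cn$, so every moment of the ratio is $O(1)$. The last assertion of (L1) finishes the proof. □

### 4.3 Weak Dependence of the Weights

For a distribution $\rho$ on $\mathbb R^J$ and $b>0$, let $\mathcal T(\rho,b)$ be the distribution whose density with respect to the convolution $\rho*\text{Normal}(0,b^2I)$ is proportional to $W$. The next lemma adapts the random projection argument of Diaconis and Freedman (1984), applying it to only part of the vector.

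**Lemma 4.4.** *Let $\zeta=t'/\sqrt k$, and let $P$ be an orthogonal projection determined by the reduced system. Put*

$$\eta=P(\zeta-\langle\zeta\rangle'),\qquad\sigma=\zeta-\eta,\qquad b^2=\langle|\eta|^2\rangle',$$

*and let $\rho$ be the distribution of $A\sigma$ under the reduced system, with $A$ held fixed. Suppose that $\|\operatorname{cov}'(\eta)\|=o_p(1)$ and $\Pr(b\ge b_0)\to1$ for some $b_0>0$. Then $1/\langle W\rangle'=O_p(1)$, and the Prokhorov distance between $\mathcal T(\rho,b)$ and the posterior distribution of $(t_1,\dots,t_J)$ is $o_p(1)$.*

*Proof.* Work on the event that the reduced system satisfies Lemma 4.1. A tilde denotes an independent copy under that system. Fix $u\in\mathbb R^J$, and put $\psi(x)=e^{-|u|^2x/2}$ and $\Delta=|\sigma-\tilde\sigma|^2$. The vector $\sigma-\tilde\sigma$ is orthogonal to both $\eta$ and $\tilde\eta$. Averaging over $A$ therefore gives

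$$\begin{aligned}
&E_A\big|\langle e^{iu^TA\zeta}\rangle'-\psi(b^2)\langle e^{iu^TA\sigma}\rangle'\big|^2\\
&\quad=\big\langle\psi(\Delta+|\eta-\tilde\eta|^2)-2\psi(\Delta+|\eta|^2+b^2)+\psi(\Delta+2b^2)\big\rangle'\\
&\quad\le|u|^2\Big(2\big\langle\big||\eta|^2-b^2\big|\big\rangle'+\langle|\eta^T\tilde\eta|\rangle'\Big).
\end{aligned}$$

The first term in parentheses is $o_p(1)$ by (L2). The second is at most $\|\operatorname{cov}'(\eta)\|$.

Let $\lambda$ be the distribution of $A\zeta$ under the reduced system. The expected second moments of $\lambda$ and $\rho$ are bounded, so $(\lambda,\rho,b,c_1,\dots,c_J)$ is tight. By the display, every subsequential limit satisfies $\lambda=\rho*\text{Normal}(0,b^2I)$ almost surely. Replacing $A\zeta$ by $R^{-1}At'$ does not change the limit.

Such a convolution gives positive mass to the orthant and none to its boundary. Integrating $W$, and reweighting by $W$, are therefore continuous operations at the limit. Both assertions follow from (11). □

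**Lemma 4.5.** *Let $\rho$ be log-concave, $b\ge b_0>0$, and $K>0$. Under $\mathcal T(\rho,b)$, the eigenvalues of the variance matrix of $(t_1\wedge K,\dots,t_J\wedge K)$ are bounded by a constant $C_K$ depending only on $K$ and $b_0$.*

*Proof.* By convolving $\rho$ with a normal distribution of vanishing variance, we may assume that it has a smooth positive density. Write $t=Y+b\xi$, with $Y\sim\rho$ and $\xi$ standard normal, and reweight their joint distribution by $W$. Put $H_j=Y_j/b-bc_j$. Completing the square shows that, given these variables, the $t_j$ are independent and distributed as $bX_{H_j}$. It also shows that $(H_1,\dots,H_J)$ has a density equal to a log-concave function times $\prod_j\Phi(h_j)$.

Let $\chi(h)=E(bX_h\wedge K)$. Its derivative is the covariance of $X_h$ and $bX_h\wedge K$, so

$$0\le\chi'(h)=E[\{M(h)-X_h\}(K-bX_h)_+]\le KM(h)\Pr(X_h\le K/b_0).$$

Since $-(\log\Phi)''=M\phi/\Phi$,

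$$\frac{\chi'(h)^2}{-(\log\Phi)''(h)}\le K^2\,\frac{M(h)\Phi(h)}{\phi(h)}\,\Pr(X_h\le K/b_0)^2.$$

For $h\le0$ the right side is at most $K^2$, because $M\Phi/\phi=M/(M-h)$. As $h\to\infty$ it is at most $e^{-h^2/2+O(h)}$. It is therefore bounded.

By (L3), the variance of $\sum_ju_j\chi(H_j)$ is at most $C|u|^2$, with $C$ depending only on $K$ and $b_0$. The conditional variance of $\sum_ju_j(t_j\wedge K)$ is at most $K^2|u|^2$. Adding the two proves the lemma. □

**Lemma 4.6.** *We have $\|\operatorname{cov}(t)\|=o_p(n)$ and $\|\operatorname{cov}(p)\|=o_p(1/n)$.*

*Proof.* Fix $J$ and $K$. In Lemma 4.4, let $P$ project onto the eigenvectors belonging to the smallest $\lceil d/2\rceil$ eigenvalues of $\operatorname{cov}'(\zeta)$ on $L'$. By Lemma 4.1(b) each of these eigenvalues is $O(1/n)$, so $\|\operatorname{cov}'(\eta)\|=o_p(1)$. By Lemma 4.1(c), $b$ has a positive lower bound that does not depend on $J$.

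Lemmas 4.4 and 4.5 show that the variance matrix of $(t_j\wedge K)_{j\le J}$ has squared Frobenius norm at most $JC_K^2+o_p(1)$. Its entries are bounded. Exchangeability of the units gives

$$\limsup_{n\to\infty}E\operatorname{cov}(t_1\wedge K,t_2\wedge K)^2\le\frac{C_K^2}{J-1}.$$

As $J$ is arbitrary, the left side is zero. By Lemma 4.3, removing the truncation changes the covariance by $O(1/K)$ in root mean square. Hence $E\operatorname{cov}(t_1,t_2)^2\to0$, and

$$E\|\operatorname{cov}(t)\|^2=n(n-1)E\operatorname{cov}(t_1,t_2)^2+O(n)=o(n^2).$$

For the second assertion, (5) shows that the vector with coordinates $c_it_i$ has variance matrix $d(d+1)\operatorname{cov}(p)+d\langle p\rangle\langle p\rangle^T$. Hence $\|\operatorname{cov}(p)\|\le Cd^{-2}\|\operatorname{cov}(t)\|$. □

### 4.4 Limits for the Weights

**Theorem 4.7.** *Assume (2) and (3). Let $u_i$ be uniformly bounded real variables such that $(u_i,g_i,\tau_i)$ are IID for each $n$. Put $H_1=sZ-ac_1$, where $Z$ is an independent standard normal variable and $(a,s)$ solves (7). Then, for $r=1,2$,*

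$$\begin{aligned}
\frac1n\sum_iu_i\langle t_i\rangle^r&=a^rE\{u_1M(H_1)^r\}+o_p(1),\\
\frac1n\sum_iu_i\operatorname{var}(t_i)&=a^2E\{u_1M'(H_1)\}+o_p(1).
\end{aligned}\tag{12}$$

*In particular, in probability,*

$$n\sum_i\langle p_i\rangle^2\to Q,\qquad n\sum_i\operatorname{var}(p_i)\to V.\tag{13}$$

*Proof.* Define $a_n,s_n\ge0$ by

$$a_n^2=\frac1k\sum_i\operatorname{var}(t_i),\qquad a_n^2s_n^2=\frac1k\sum_i\langle t_i\rangle^2.\tag{14}$$

On $\Omega_n$ this pair lies in a fixed compact subset of $(0,\infty)\times[0,\infty)$. Remove $J=2$ units, and define $(a_n',s_n')$ in the same way from the reduced system, keeping the divisor $k$.

Lemma 4.6 applies to the reduced system, so Lemma 4.4 now applies with $P$ the identity. In this case $b=a_n'$, and $\rho$ is the point mass at $a_n's_n'(Z_1,Z_2)$. The $Z_j$ are independent standard normal variables, independent of the reduced system and of the first two units. Thus the posterior distribution of $(t_1,t_2)$ is within $o_p(1)$ of that of independent variables

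$$a_n'X_{h_j},\qquad h_j=s_n'Z_j-a_n'c_j.\tag{15}$$

By Lemma 4.3, the same approximation holds for their means and variances.

Next we compare the two systems. Under the reduced system, $|\zeta|^2$ has variance $o_p(1)$, by (L2) and Lemma 4.6. So does $\zeta^T\tilde\zeta$, whose variance is at most

$$\|\operatorname{cov}'(\zeta)\|^2+2|\langle\zeta\rangle'|^2\|\operatorname{cov}'(\zeta)\|.$$

The density in (11) is bounded by $1/\langle W\rangle'=O_p(1)$, so reweighting changes the means of these two quantities by $o_p(1)$. The removed units contribute $O_p(1/k)$ to (14). Hence

$$(a_n,s_n)-(a_n',s_n')=o_p(1).\tag{16}$$

Let $F_i$ be one of $\langle t_i\rangle$, $\langle t_i\rangle^2$, and $\operatorname{var}(t_i)$. Correspondingly, let $f(b,h)$ be $bM(h)$, $b^2M(h)^2$, or $b^2M'(h)$. The functions

$$\Psi_n(b,v)=E\{u_1f(b,vZ-bc_1)\}$$

are uniformly bounded and equicontinuous on compact sets. Put $\xi_i=u_iF_i-\Psi_n(a_n,s_n)$. By (15) and (16), for $j=1,2$,

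$$\xi_j=u_jf(a_n',h_j)-\Psi_n(a_n',s_n')+o_p(1).$$

Given the reduced system, the two leading expressions are independent and have mean zero. Their moments are bounded when that system satisfies Lemma 4.1, and those of $\xi_j$ are bounded by Lemma 4.3. Therefore $E\xi_1\xi_2\to0$. Exchangeability gives $E(n^{-1}\sum_i\xi_i)^2\to0$. This is (12) with $(a_n,s_n)$ in place of $(a,s)$.

Take $u_i=1$ and compare with (14). We find that $(a_n,s_n)$ satisfies (7) up to $o_p(1)$. By compactness and continuity, (7) has a solution. By uniqueness, $(a_n,s_n)$ converges to it in probability, which proves (12).

Finally, (5) gives $\langle p_i\rangle=c_i\langle t_i\rangle/d$ and $\langle p_i^2\rangle=c_i^2\langle t_i^2\rangle/\{d(d+1)\}$. Taking $u_i=c_i^2$ in (12) proves (13). □

### 4.5 Consistency

The next result needs no model relating the study variable to the auxiliary variables.

**Theorem 4.8.** *Assume (2) and (3), and let the $y_i$ be real and bounded uniformly in $n$. Then*

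$$\big\langle|\theta-E\{\ell(\tau_1)y_1\}|^2\big\rangle=o_p(1).$$

*If $\tau$ is constant, the CPP is consistent for the mean of every such study variable. If $\tau$ is not concentrated on a finite set, there is such a study variable for which it is inconsistent.*

*Proof.* We have $\langle\theta\rangle=d^{-1}\sum_ic_iy_i\langle t_i\rangle$, so (12) gives $\langle\theta\rangle=E\{\ell(\tau_1)y_1\}+o_p(1)$. By Lemma 4.6, $\operatorname{var}(\theta)\le Cn\|\operatorname{cov}(p)\|=o_p(1)$.

If $\tau$ is constant, then $\ell(\tau)=1$. For the last assertion take $y_i=\ell(\tau_i)$. Its population mean is one. The posterior concentrates at $E\ell(\tau)^2$, which exceeds one by Lemma 3.2(d). □

### 4.6 Credible Intervals

Now let $y_i$ have fixed dimension $m$, and suppose

$$y_i=\mu_y+\beta(w_i-\mu_w)+e_i.\tag{17}$$

The $m\times k$ matrix $\beta$ is arbitrary and may change with $n$. The errors are IID and independent of all the $(g_i,\tau_i)$. They have a fixed distribution with mean zero and finite nonsingular variance matrix $\Sigma$. Write $\hat\theta=\langle\theta\rangle$.

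**Theorem 4.9.** *Under (2), (3), and (17),*

$$U_n=\sqrt n(\hat\theta-\mu_y)\xrightarrow{\mathcal D}\text{Normal}(0,Q\Sigma).$$

*With probability tending to one, $\sqrt n(\theta-\hat\theta)$ has a posterior density $f_n$, and*

$$\sup_ze^{|z|}|f_n(z)-f(z)|=o_p(1),\tag{18}$$

*where $f$ is the $\text{Normal}(0,V\Sigma)$ density. In particular, their total variation distance is $o_p(1)$.*

*Proof.* On $\mathcal P$ we have $\theta-\mu_y=\sum_ip_ie_i$, and the distribution of $p$ does not involve the errors. We use the following form of the central limit theorem. If nonrandom vectors $v\in\mathbb R^n$ satisfy $|v|^2\to\nu$ and $\max_i|v_i|\to0$, then $\sum_iv_ie_i$ converges in distribution to Normal$(0,\nu\Sigma)$.

By (5) and Lemma 4.3, $\sum_i\langle(\sqrt n\,p_i)^4\rangle=O_p(1/n)$. Together with (13), this allows us to take $v=\sqrt n\langle p\rangle$, conditionally on the auxiliary variables. That proves the first assertion.

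Let $\eta=\sqrt n(p-\langle p\rangle)$, and let $\tilde\eta$ be an independent posterior copy. By (13), Lemma 4.6, (L2), and the fourth moment bound,

$$|\eta|^2\to V,\qquad\eta^T\tilde\eta\to0,\qquad\max_i|\eta_i|\to0$$

in joint sampling and posterior probability. Let $\varphi_n$ be the posterior characteristic function of $\sum_i\eta_ie_i$. Taking $v=\eta$, and then $v=\eta-\tilde\eta$, gives

$$E\varphi_n(u)\to e^{-Vu^T\Sigma u/2},\qquad E|\varphi_n(u)|^2\to e^{-Vu^T\Sigma u}.$$

Thus $\varphi_n(u)$ converges in probability to the characteristic function of $f$. The expected posterior second moments are bounded, so the posterior distributions converge weakly in probability. They are log-concave. Applying (L4) along almost surely convergent subsequences proves (18). □

**Corollary 4.10.** *In Theorem 4.9 let $m=1$, and let $[l_n,r_n]$ be the equal-tailed $1-\alpha$ credible interval, where $0<\alpha<1$. Then*

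$$\Pr(l_n\le\mu_y\le r_n)\to2\Phi(z_{\alpha/2}/\gamma)-1<1-\alpha.$$

*This limit tends to zero as $\kappa\uparrow1/2$. If*

$$\hat\gamma^2=\frac{\sum_i\langle p_i\rangle^2}{\sum_i\operatorname{var}(p_i)},\tag{19}$$

*then $[\hat\theta+\hat\gamma(l_n-\hat\theta),\ \hat\theta+\hat\gamma(r_n-\hat\theta)]$ has limiting coverage $1-\alpha$.*

*Proof.* By (18), the endpoints $l_n$ and $r_n$ are $\hat\theta\mp z_{\alpha/2}\sqrt{V\Sigma/n}+o_p(n^{-1/2})$. By (13), $\hat\gamma\to\gamma$ in probability. Now use the limit of $U_n$ and Lemma 3.2. □

We can also recover the form of Theorem 4.7 of Geyer and Meeden (2013), except that the posterior and sampling variances now differ.

**Corollary 4.11.** *In Theorem 4.9 let $\mu_y$ be a fixed point of a fixed convex polyhedron $D\subset\mathbb R^m$ of positive dimension. Let $p$ be uniform on $\{p\in\mathcal P:\theta\in D\}$. Then the posterior of $\sqrt n(\theta-\mu_y)$ is within $o_p(1)$, in total variation, of the distribution with density proportional to $f(z-U_n)$ on the tangent cone of $D$ at $\mu_y$. Densities are taken with respect to Lebesgue measure on the span of that cone.*

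*Proof.* By (18), $\mu_y$ is interior to the support of the unrestricted $\theta$ with probability tending to one. The density of a linear image of a uniform distribution is proportional to the volume of the fiber. The restricted density is therefore proportional to $f_n(z-U_n)$ on $\sqrt n(D-\mu_y)$.

These sets increase to the tangent cone, and $U_n$ is tight. By (18), the two unnormalized densities differ by $o_p(1)$ in integral norm. Their integrals are bounded away from zero in probability, so we may normalize. □

**Remark 4.12.** In the normal case, Corollary 4.11 relaxes linearity. Let the error in a scalar model (17) be any fixed, centered, square-integrable function of finitely many coordinates of $g_i$ and of independent noise, other than a linear function of those coordinates. Move those coordinates into the vector $y_i$, and impose their means through $D$. Normal conditioning replaces $\Sigma$ by the same residual variance in both limits, so the limiting coverage is again $2\Phi(z_{\alpha/2}/\gamma)-1$.

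**Remark 4.13.** The factor (19) can be estimated from the simulated weights already used to compute the credible interval. It requires no knowledge of $\Gamma$ or of the distribution of $\tau$. It corrects the spread under (17), but does not remove the bias in Theorem 4.8.

By (L1), $\hat\gamma\ge1$ for every sample with a nondegenerate CPP, whatever the auxiliary variables. We have proved the limit (13) only under (2) and (3).

## 5 Example

Take normal auxiliary variables, one constraint for every four sampled units, and the scalar model (17). A rough quadrature of (7), on which none of the proofs depends, gives $a\approx1.2$ and $s\approx1.5$ when $\tau=1$. Then $Q\approx1.5$ and $V\approx0.64$. Estimating the mean has become harder than the residual variance $\Sigma/n$ suggests, while the posterior reports that it has become easier. A nominal 95% interval has limiting coverage of about 80%.

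Post-stratification gives an exact comparison. Suppose each stratum has known population share and contains $b\ge2$ sampled units, so that $k/n$ is about $1/b$. Within a stratum the weights are a multiple of a uniform Dirichlet vector, and

$$\hat\gamma^2=\frac{b+1}{b-1}=1+\frac2b+O(b^{-2}).$$

This agrees to first order with Lemma 3.2(c). At $b=2$, however, $\hat\gamma^2$ is only 3. Under (2), by contrast, $\gamma^2$ grows like $2/(1-2\kappa)$ as the constraints approach infeasibility.

## Appendix: Uniqueness of the Solution

Let $q_h$ be the density of $X_h$, and define, for $x\ge0$,

$$\omega_h(x)=\frac1{q_h(x)}\int_x^\infty\{v-M(h)\}q_h(v)\,dv=1-\{M(h)-h\}\frac{\Pr(X_h>x)}{q_h(x)}.$$

The first expression is nonnegative and the second is less than one. For smooth increasing $T$ with $T(0)=0$ and $ET(X_h)^2<\infty$, Fubini's theorem gives

$$ET'(X_h)=E\{(X_h-h)T(X_h)\},\qquad\operatorname{Cov}\{X_h,T(X_h)\}=E\{\omega_h(X_h)T'(X_h)\}.\tag{20}$$

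Suppose that $(a_1,s_1)$ and $(a_2,s_2)$ solve (7), labeled so that $\varrho=a_2/a_1\le1$. Put $H_j=s_jZ-a_jc$. Given $(Z,c)$, let $Y_1$ have the distribution of $X_{H_1}$. Let $T$ be the increasing bijection of $[0,\infty)$ that makes $Y_2=T(Y_1)$ have the distribution of $X_{H_2}$. Write $T'=T'(Y_1)$, and define

$$K=E\operatorname{Cov}(Y_1,Y_2\mid Z,c),\qquad\Delta=\kappa s_1s_2-E\{M(H_1)M(H_2)\}.$$

By monotonicity of $T$, the Cauchy–Schwarz inequality, and (7), we have $0<K\le\kappa$ and $\Delta\ge0$.

By (8), $E(H_1Y_2)=\kappa s_1s_2-(1-\kappa)/\varrho$. The first identity in (20), applied to $T$ and to its inverse, now gives

$$ET'=K-\Delta+\frac{1-\kappa}{\varrho},\qquad E\frac1{T'}=K-\Delta+(1-\kappa)\varrho.$$

Let $F(x)=x+x^{-1}-2$. This function is convex and nonnegative on $(0,\infty)$, decreases on $(0,1]$, and vanishes only at one. The last display yields

$$EF(\varrho T')=(K-\Delta)(\varrho+\varrho^{-1})-2\kappa\le\kappa F(\varrho).\tag{21}$$

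Put $\omega=\omega_{H_1}(Y_1)$. The second identity in (20) gives $E\omega=\kappa$ and $E(\omega T')=K$. By Jensen's inequality,

$$EF(\varrho T')\ge E\{\omega F(\varrho T')\}\ge\kappa F(\varrho K/\kappa)\ge\kappa F(\varrho).\tag{22}$$

Comparison with (21) forces equality throughout (22). Since $\omega<1$, we have $F(\varrho T')=0$ almost surely, and hence $F(\varrho)=0$. Thus $\varrho=1$ and $T$ is the identity. It follows that $H_1=H_2$ almost surely, so $(a_1,s_1)=(a_2,s_2)$. □
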